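\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hilp}{\mathcal{H}_p}
\newcommand{\hilo}{\mathcal{H}_o}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\opt}{\mathcal{D}}
\newcommand{\fwd}{\mathcal{F}}
\newcommand{\prcov}{\Gamma_{\textup{pr}}}
\newcommand{\postcov}{\Gamma_{\textup{post}}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\row}{\mathbf{a}}
\newcommand{\meas}{\mathbf{o}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Characterizing D-optimal designs: a proof by two rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

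\begin{abstract}
An experimenter who can afford only $m$ measurements wants them to be
as informative as possible. For linear Gaussian inverse problems over
Hilbert spaces, with unit norm measurements and independent noise,
Daon showed that a Bayesian D-optimal design lowers the variances of
the leading prior eigenvectors to a common level and leaves the other
variances alone. His proof goes through Lagrange multipliers and a
nonlinear eigenvalue problem. Related finite-dimensional results have
been proved by majorization.

We give an elementary proof of the whole theorem. It rests on the fact
that an orthogonal mixing of the measurements does not change the
design criterion. (a) One such mixing makes the design triangular,
after which Hadamard's inequality gives the sharp upper bound. (b) A
second one restores unit norms and shows that the bound is attained.
(c) The structure of every optimal design is then read from the case
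of equality. The argument is the same in finite and infinite
dimensions, and it also proves existence and a converse.
\end{abstract}

\section{Introduction}\label{section:intro}
In an inverse problem, an unknown function is inferred from a few
indirect and noisy measurements. When each measurement is costly, one
has to decide beforehand which ones to take. The Bayesian D-optimality
criterion ranks the candidates by their expected information gain.

Designs chosen this way sometimes repeat a measurement, a phenomenon
known as \emph{clusterization}. To study it, Daon \cite{daon}
considered a model in which any linear functional of norm one may
serve as a measurement. His main theorem \cite[Theorem 5.7]{daon}
describes the D-optimal designs of this model. Our aim is a simpler
proof of that theorem.

\subsection{A toy model: two measurements}\label{subsec:toy}
The idea is already visible for two measurements $\meas_1,\meas_2$
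with noise variance one. Suppose the observed quantity has prior
covariance $C$, with leading eigenvalues $5$ and $1$ and corresponding
eigenvectors $\ev_1$ and $\ev_2$. We want to maximize the determinant
of the $2\times2$ matrix $(\delta_{ij}+\ip{C\meas_i}{\meas_j})$ over
unit vectors $\meas_1,\meas_2$.

Replace the measurements by
\[
  \row_1=\cos\varphi\,\meas_1+\sin\varphi\,\meas_2,\qquad
  \row_2=-\sin\varphi\,\meas_1+\cos\varphi\,\meas_2 .
\]
The determinant is unchanged, and the squared norms become $t$ and
$2-t$ for some $t\in[0,2]$. Choose $\varphi$ so that
$\row_2\perp\ev_1$. The second measurement now has no access to the
eigenvalue $5$. Bounding the determinant by the product of its
diagonal entries, we find that it is at most
\[
  (1+5t)\bigl(1+(2-t)\bigr)\le 12.8 .
\]
The unit vectors $\sqrt{0.7}\,\ev_1\pm\sqrt{0.3}\,\ev_2$ attain this
value. (The numbers are from \cite[Section V-B]{liu}, where the
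optimum is found by direct calculation.) For $m$ measurements, the
choice of $\varphi$ becomes a QR factorization.

\subsection{Earlier Approaches}\label{subsec:earlier}
The proof in \cite{daon} differentiates an operator determinant and
derives a nonlinear eigenvalue problem from the Lagrange conditions.
It then uses a regularized double application of Woodbury's identity,
a lemma on simultaneous diagonalization, the Karush--Kuhn--Tucker
conditions, and a decomposition of a matrix into unit norm vectors.

In finite dimensions the problem has a longer history, and its
solution is called \emph{water-filling}. Witsenhausen
\cite{witsenhausen} found the maximizers when only the sum of the
squared norms is constrained. Liu, Chong and Scharf \cite{liu} use his
result as a relaxation of the unit norm problem. Viswanath and
Anantharam \cite{viswanath} treat prescribed norms in the setting of
communication under colored noise. In frame theory, Massey, Ruiz and
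Stojanoff \cite{massey} describe optimal frame completions using
Lidskii's inequality, an analysis of its equality case, and the
Schur--Horn theorem; see also \cite{fickus}. Recently Kleywegt, Milz,
Singh and Xie \cite{kleywegt} constructed a design that is optimal for
all non-increasing symmetric convex spectral criteria at once. They
use Weyl's inequalities, a majorization argument for water-filling
with capacities, and the Schur--Horn theorem.

Closest in method is the textbook derivation of water-filling from
Hadamard's inequality \cite[Section 9.5]{cover}. There the inequality
is applied in the eigenbasis of $C$. This takes account of the total
squared norm of the measurements but not of their number, so the
resulting bound need not be sharp here. For instance, with one
measurement, unit noise variance and $C=I_2$, it gives $9/4$, while
the largest possible determinant is $2$.

\subsection{Contribution}
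We apply Hadamard's inequality on the other side, to the $m\times m$
covariance matrix of the data, after making the design triangular.
This settles the three questions behind the theorem.

\begin{enumerate}
\item \textbf{How informative can a design be?} After a rotation, the
  $j$th measurement is orthogonal to the first $j-1$ prior
  eigenvectors. It can therefore gain no more than a measurement of
  the $j$th eigenvector with the same norm. What remains is a scalar
  problem, which is solved by $1+x\le e^x$.
\item \textbf{Can unit norm measurements reach this bound?} Yes. A
  second rotation spreads the total squared norm evenly over the $m$
  measurements.
\item \textbf{Why is every optimal design aligned with the prior?}
  Equality in the bound forces the rotated measurements to be mutually
  orthogonal eigenvectors.
\end{enumerate}

Beyond the spectral theorem, the proof needs only the QR and Cholesky
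factorizations of an $m\times m$ matrix. It uses no derivatives,
multipliers, majorization or eigenvalue perturbation inequalities, and
no passage from finite to infinite dimensions.

\subsection{Limitations}
The ingredients are classical, and our contribution is the way they
are combined. Choosing a vector orthogonal to the leading eigenvectors
is the device behind the Courant--Fischer theorem \cite{horn}. Lemma
\ref{lemma:water} is scalar water-filling \cite{cover}. Lemma
\ref{lemma:unit} is the familiar reduction of a matrix to constant
diagonal \cite[Section 2.2]{horn}. It plays the role of the unit norm
decomposition in \cite{daon}, a result that goes back to Fillmore
\cite{fillmore}; see also \cite{dykema}. Both lemmas are proved in
full below.

We know Witsenhausen's result through its restatement in \cite{liu},
and have not compared our argument with his original proof. The
majorization methods above also cover other criteria or unequal norms,
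which we do not consider.

\section{Preliminaries and Notation}\label{section:prelim}
We use the model of \cite{daon} with no model error, which is the
setting of the theorem.

\subsection{Bayesian Linear Inverse Problems}
Let $\fwd:\hilp\to\hilo$ be a bounded linear map between real
separable Hilbert spaces. The unknown $\mathbf{m}\in\hilp$ has a
Gaussian prior with trace class covariance $\prcov$. The data are
\[
  \mathbf{d}=\obs\fwd\mathbf{m}+\varepsilon,\qquad
  \varepsilon\sim\mathcal{N}(0,\sigma^2I_m),\quad \sigma^2>0,
\]
where $\obs:\hilo\to\R^m$ is bounded and linear and $\varepsilon$ is
independent of $\mathbf{m}$.

The prior covariance of $\fwd\mathbf{m}$ is $C:=\fwd\prcov\fwd^*$. As
in \cite{daon}, we assume that $C$ is invertible, meaning that it is
injective and $C^{-1}$ is defined on its range. Its eigenvalues are
$\lambda_1\ge\lambda_2\ge\dots>0$. An \emph{ordered eigenbasis} is an
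orthonormal basis $(\ev_i)$ of $\hilo$ with $C\ev_i=\lambda_i\ev_i$.
We write the proof for $m\le\dim\hilo\le\infty$, which includes the
setting of \cite{daon}. The small change needed for $\dim\hilo<m$ is
given after the proof.

The posterior is Gaussian with covariance
$\postcov=(\prcov^{-1}+\sigma^{-2}\fwd^*\obs^*\obs\fwd)^{-1}$
\cite{stuart}, so
$(I+\sigma^{-2}\prcov\fwd^*\obs^*\obs\fwd)\postcov=\prcov$. Its
pushforward under $\fwd$ has covariance $K:=\fwd\postcov\fwd^*$.
Multiplying the last identity by $\fwd$ on the left and by $\fwd^*$ on
the right gives
\begin{equation}\label{eq:push}
  (I+\sigma^{-2}C\obs^*\obs)\,K=C .
\end{equation}

\subsection{Bayesian D-Optimal Designs}
The \emph{rows} of a bounded linear map $A:\hilo\to\R^m$ are the
vectors $\row_j\in\hilo$ with $(Au)_j=\ip{\row_j}{u}$. Writing
$\row\row^*$ for the operator $u\mapsto\ip{\row}{u}\row$, we have
\[
  A^*A=\sum_{j=1}^m\row_j\row_j^*,\qquad
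  \tr A^*A=\tr AA^*=\sum_{j=1}^m\|\row_j\|^2,\qquad
  (ACA^*)_{ij}=\ip{\row_i}{C\row_j}.
\]
The design criterion, which equals the expected information gain
\cite{alexanderian}, is
\begin{equation}\label{eq:objective}
  \begin{split}
  \Psi(A)&:=\tfrac12\log\det\bigl(I+\sigma^{-2}\prcov^{1/2}\fwd^*A^*A\fwd\prcov^{1/2}\bigr)\\
  &\phantom{:}=\tfrac12\log\det\bigl(I_m+\sigma^{-2}ACA^*\bigr).
  \end{split}
\end{equation}
The two expressions agree because $B^*B$ and $BB^*$ have the same
nonzero eigenvalues, with multiplicity, for $B=A\fwd\prcov^{1/2}$.

\begin{definition}
A \emph{design} is a map $\obs:\hilo\to\R^m$ whose rows have norm one.
It is \emph{D-optimal} if it maximizes $\Psi$ among all designs.
\end{definition}

By a \emph{rotation} of $A$ we mean $QA$, for any orthogonal
$Q\in\R^{m\times m}$. Rotations preserve $A^*A$. Hence they preserve
both $\Psi(A)$ and $\sum_j\|\row_j\|^2$.

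\subsection{Hadamard's Inequality}
A positive definite matrix $M$ satisfies $\det M\le\prod_jM_{jj}$,
with equality only if $M$ is diagonal. To see this, write $M=LL^t$
with $L$ triangular. Then
$\det M=\prod_jL_{jj}^2\le\prod_j\sum_iL_{ji}^2=\prod_jM_{jj}$, and
equality forces $L$ to be diagonal.

\section{D-Optimal Designs via Two Rotations}\label{section:main}
We first name the optimal allocation. Let $b_i:=\sigma^2/\lambda_i$,
so that $0<b_1\le b_2\le\cdots$. The function
$x\mapsto\sum_{i=1}^m\max(x-b_i,0)$ is continuous, vanishes for
$x\le b_1$, and then increases strictly to infinity. Let $w>b_1$ be
the point where it equals $m$, and put
\begin{equation}\label{eq:eta}
  k:=\#\{i\le m: b_i<w\},\qquad
  \eta_i:=\begin{cases}w-b_i& i\le k,\\ 0& i>k.\end{cases}
\end{equation}
Then $\eta_1,\dots,\eta_k$ are positive and sum to $m$, which gives
\begin{equation}\label{eq:level}
  w=\frac1k\Bigl(m+\sigma^2\sum_{j=1}^k\lambda_j^{-1}\Bigr).
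\end{equation}

\begin{lemma}[Scalar water-filling]\label{lemma:water}
If $t_1,\dots,t_m\ge0$ sum to $m$, then
\[
  \prod_{j=1}^m(1+\sigma^{-2}\lambda_jt_j)\le
  \prod_{j=1}^m(1+\sigma^{-2}\lambda_j\eta_j),
\]
with equality only if $t_j=\eta_j$ for all $j\le m$.
\end{lemma}

\begin{proof}
The ratio of the $j$th factors is positive and equals
\[
  1+\frac{t_j-\eta_j}{b_j+\eta_j}
  \;\le\;1+\frac{t_j-\eta_j}{w}
  \;\le\;\exp\Bigl(\frac{t_j-\eta_j}{w}\Bigr).
\]
The first inequality holds because $b_j+\eta_j=w$ for $j\le k$, while
$\eta_j=0$ and $b_j\ge w$ for $k<j\le m$. The second is strict unless
$t_j=\eta_j$. Multiply over $j$ and use $\sum_j(t_j-\eta_j)=0$.
\end{proof}

\begin{lemma}[Equalizing the norms]\label{lemma:unit}
If $A:\hilo\to\R^m$ satisfies $\tr AA^*=m$, then some rotation of $A$
is a design.
\end{lemma}

\begin{proof}
We claim that if $G$ is a symmetric operator of trace $n$ on an
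$n$-dimensional Euclidean space, then there is an orthonormal basis
$(q_j)$ with $\ip{Gq_j}{q_j}=1$ for all $j$. Let $q_1$ be the sum of
$n$ orthonormal eigenvectors of $G$, divided by $\sqrt n$. Then
$\|q_1\|=1$ and $\ip{Gq_1}{q_1}=(\tr G)/n=1$. The compression of $G$
to $q_1^\perp$ has trace $n-1$, so the claim follows by induction.

Apply the claim to $G=AA^*$, and let $Q$ have rows $q_1,\dots,q_m$.
The $j$th row of $QA$ is $A^*q_j$, and
$\|A^*q_j\|^2=\ip{Gq_j}{q_j}=1$.
\end{proof}

Parts (1)--(5) below are the conclusions of \cite[Theorem 5.7]{daon}.
The existence statement, the converse and the value of $k$ come out of
the same argument.

\begin{theorem}\label{thm:main}
Let:
\begin{itemize}
\item $\Psi$ be the criterion \eqref{eq:objective}, for designs with
  $m$ measurements;
\item $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of
  $C=\fwd\prcov\fwd^*$;
\item $k$ and $(\eta_i)$ be given by \eqref{eq:eta}.
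\end{itemize}
Then D-optimal designs exist, and a design $\opt$ is D-optimal if and
only if
\begin{equation}\label{eq:char}
  \opt^*\opt=\sum_{i=1}^k\eta_i\vv_i\vv_i^*
  \quad\text{for some ordered eigenbasis $(\vv_i)$ of $C$.}
\end{equation}
Every D-optimal design $\opt$ has the following properties:
\begin{enumerate}
\item $\tr\opt^*\opt=m$.
\item $\opt^*\opt$ and $C$ are simultaneously diagonalizable.
\item $\rank\opt^*\opt=k\le m$ and
  $\Psi(\opt)=\frac12\sum_{i=1}^k\log(1+\sigma^{-2}\lambda_i\eta_i)$.
\item The eigenvalues of $\opt^*\opt$ are
  \[
    \eta_i=\begin{cases}
      \frac mk-\sigma^2\lambda_i^{-1}+\frac{\sigma^2}{k}\sum_{j=1}^k\lambda_j^{-1}& i\le k,\\
      0& i>k.
    \end{cases}
  \]
\item The pushforward of the posterior under $\fwd$ has covariance
  $(C^{-1}+\sigma^{-2}\opt^*\opt)^{-1}$, with eigenvalues
  \[
    \theta_i=\begin{cases}
      k\big/\bigl(\sum_{j=1}^k\lambda_j^{-1}+\sigma^{-2}m\bigr)& i\le k,\\
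      \lambda_i& i>k.
    \end{cases}
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The upper bound.} Let $\obs$ be a design and $(\ev_i)$ an
ordered eigenbasis. Factor the $m\times m$ matrix with columns
$\obs\ev_1,\dots,\obs\ev_m$ as $QR$, with $Q$ orthogonal and $R$ upper
triangular. (Every square matrix, singular or not, has such a
factorization.) The rows $\row_j$ of the rotation $A:=Q^t\obs$ satisfy
$\ip{\row_j}{\ev_i}=R_{ji}=0$ for $i<j$. Therefore
\begin{equation}\label{eq:rayleigh}
  \ip{\row_j}{C\row_j}=\sum_{i\ge j}\lambda_i\ip{\row_j}{\ev_i}^2
  \le\lambda_j\|\row_j\|^2 .
\end{equation}
Equality requires $\ip{\row_j}{\ev_i}=0$ whenever
$\lambda_i\ne\lambda_j$, that is, $C\row_j=\lambda_j\row_j$. Since
$\sum_j\|\row_j\|^2=m$, we may apply Hadamard's inequality,
\eqref{eq:rayleigh} and Lemma \ref{lemma:water} in turn:
\begin{equation}\label{eq:chain}
  \begin{split}
  e^{2\Psi(\obs)}=\det(I_m+\sigma^{-2}ACA^*)
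  &\le\prod_{j=1}^m\bigl(1+\sigma^{-2}\ip{\row_j}{C\row_j}\bigr)\\
  &\le\prod_{j=1}^m\bigl(1+\sigma^{-2}\lambda_j\|\row_j\|^2\bigr)
  \le\prod_{j=1}^m\bigl(1+\sigma^{-2}\lambda_j\eta_j\bigr).
  \end{split}
\end{equation}

\emph{The bound is attained.} Given any ordered eigenbasis $(\vv_i)$,
let $A_0$ have rows $\sqrt{\eta_j}\,\vv_j$ for $j=1,\dots,m$. The
matrix $A_0CA_0^*$ is diagonal with entries $\lambda_j\eta_j$, so
$e^{2\Psi(A_0)}$ is the last product in \eqref{eq:chain}. A design
with $\opt^*\opt=A_0^*A_0$ has the same value of $\Psi$ and is thus
D-optimal. This proves that \eqref{eq:char} is sufficient. Such a
design exists by Lemma \ref{lemma:unit}, because
$\tr A_0A_0^*=\sum_j\eta_j=m$.

\emph{The case of equality.} Now let $\obs=\opt$ be any D-optimal
design. All three inequalities in \eqref{eq:chain} must be equalities.
The third gives $\|\row_j\|^2=\eta_j$. The second gives
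$C\row_j=\lambda_j\row_j$. The first gives
\[
  0=\ip{\row_i}{C\row_j}=\lambda_j\ip{\row_i}{\row_j}\qquad(i\ne j).
\]
So $\row_j=0$ for $j>k$, and the vectors $\vv_j:=\row_j/\sqrt{\eta_j}$,
$j\le k$, are orthonormal eigenvectors of $C$ with eigenvalues
$\lambda_1,\dots,\lambda_k$. Completing them within each eigenspace
yields an ordered eigenbasis. Since
$\opt^*\opt=A^*A=\sum_j\row_j\row_j^*$, we obtain \eqref{eq:char}.
Parts (1)--(4) follow from \eqref{eq:char}, equality in
\eqref{eq:chain}, and \eqref{eq:level}.

\emph{The posterior.} In the basis $(\vv_i)$, the operator
$I+\sigma^{-2}C\opt^*\opt$ is diagonal with entries
$1+\sigma^{-2}\lambda_i\eta_i\ge1$. By \eqref{eq:push}, $K$ is also
diagonal, with entries
\[
  \theta_i=\frac{\lambda_i}{1+\sigma^{-2}\lambda_i\eta_i}
  =\bigl(\lambda_i^{-1}+\sigma^{-2}\eta_i\bigr)^{-1}.
\]
Hence $K=(C^{-1}+\sigma^{-2}\opt^*\opt)^{-1}$. By \eqref{eq:eta},
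$\theta_i=\sigma^2/w$ for $i\le k$ and $\theta_i=\lambda_i$ for $i>k$.
Substituting \eqref{eq:level} gives part (5).
\end{proof}

If $n:=\dim\hilo<m$, factor the $m\times n$ matrix with columns
$\obs\ev_1,\dots,\obs\ev_n$ instead, still with $Q\in\R^{m\times m}$.
Then $\row_j=0$ for $j>n$. The sums and products in the definition of
$w$, in Lemma \ref{lemma:water} and in \eqref{eq:chain}, and the count
defining $k$, stop at $n$. The total squared norm is still $m$, and
$A_0$ is padded with $m-n$ zero rows. Nothing else changes.

\subsection{Implications for Clusterization}
Condition \eqref{eq:char} involves the measurements only through
$\opt^*\opt$, so optimality is easy to test. Return to the toy model
of Section \ref{subsec:toy}, now with $m=4$ and $\lambda_3\le5/13$.
Then $w=2.6$, $k=2$ and $(\eta_1,\eta_2)=(2.4,1.6)$. Taking each of
the two measurements $\sqrt{0.6}\,\ev_1\pm\sqrt{0.4}\,\ev_2$ twice
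satisfies \eqref{eq:char}, so it gives a clustered D-optimal design.
The four distinct measurements
\[
  \ev_1,\qquad \ev_2,\qquad \sqrt{0.7}\,\ev_1\pm\sqrt{0.3}\,\ev_2
\]
satisfy \eqref{eq:char} as well. In this example, D-optimality permits
clusterization but does not force it.

\begin{thebibliography}{99}

\bibitem{alexanderian}
A.~Alexanderian, P.~J. Gloor and O.~Ghattas.
On Bayesian A- and D-optimal experimental designs in infinite dimensions.
\emph{Bayesian Analysis}, 11:671--695, 2016.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{daon}
Y.~Daon.
Clusterization in D-optimal designs: the case against linearization.
arXiv:2007.12032. First posted in 2020; numbering refers to the version
with this title.

\bibitem{dykema}
K.~Dykema, D.~Freeman, K.~Kornelson, D.~Larson, M.~Ordower and E.~Weber.
Ellipsoidal tight frames and projection decompositions of operators.
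\emph{Illinois Journal of Mathematics}, 48:477--489, 2004.

\bibitem{fickus}
M.~Fickus, J.~Marks and M.~J. Poteet.
A generalized Schur--Horn theorem and optimal frame completions.
arXiv:1408.2882, 2014.

\bibitem{fillmore}
P.~A. Fillmore.
On sums of projections.
\emph{Journal of Functional Analysis}, 4:146--152, 1969.

\bibitem{horn}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem{kleywegt}
A.~J. Kleywegt, J.~Milz, M.~Singh and W.~Xie.
Optimal spectral design with prior information.
arXiv:2605.27837, 2026.

\bibitem{liu}
E.~Liu, E.~K.~P. Chong and L.~L. Scharf.
Greedy adaptive compression in signal-plus-noise models.
arXiv:1202.3913, 2012.

\bibitem{massey}
P.~G. Massey, M.~A. Ruiz and D.~Stojanoff.
Optimal completions of a frame.
arXiv:1206.3588, 2012.

\bibitem{stuart}
A.~M. Stuart.
Inverse problems: a Bayesian perspective.
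\emph{Acta Numerica}, 19:451--559, 2010.

\bibitem{viswanath}
P.~Viswanath and V.~Anantharam.
Optimal sequences for CDMA under colored noise: a Schur-saddle function property.
\emph{IEEE Transactions on Information Theory}, 48:1295--1318, 2002.

\bibitem{witsenhausen}
H.~S. Witsenhausen.
A determinant maximization problem occurring in the theory of data communication.
\emph{SIAM Journal on Applied Mathematics}, 29:515--522, 1975.

\end{thebibliography}

\end{document}
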